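# Which Averages Give Convergent Block-Iterative Algorithms? A Converse to Fejér Monotonicity for Multiplicative Methods

Claude

*Autonomous unpublished manuscript*

***Abstract*—The block-iterative EMML and SMART algorithms converge on consistent nonnegative systems because they are Fejér monotone: no step increases the Kullback–Leibler distance to any solution. We show that this property is also necessary. Consider any continuous method that ignores pixels not seen by the current block and that, given one equation with coefficients 0 and 1, scales the pixels involved by a function of the data ratio. If it converges for all consistent systems with block column sums at most one, with any number of blocks, then it is Fejér monotone. We use this to determine all continuous pixelwise averaging rules that converge on these systems. They include every continuous mean between the harmonic and the arithmetic. For each fixed number of subsets $N\ge2$, the power mean of order $p$ always converges if and only if $-1\le p\le1$. For $p>1$, a nonconstant limit cycle of length $L$ occurs on some consistent system if and only if $L>p/(p-1)$.**

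***Index Terms*—Block-iterative reconstruction, EM algorithm, Fejér monotonicity, limit cycles, power means.**

## I. Introduction and Background

In [1], Byrne describes several algorithms for finding a nonnegative solution of $y=Px$ as ways of averaging the same scaling-projections. A geometric mean gives MART [2] and the block-iterative SMART (BI-SMART) [3], [4]. An arithmetic mean gives the block-iterative EMML (BI-EMML). Unlike OSEM [5], both block methods converge in the consistent case for every choice of subsets. The proofs rest on Fejér monotonicity in the Kullback–Leibler (KL) distance [1, Lemma 1].

This account suggests two questions. 1) Is the KL distance only a convenient tool, so that a similar algorithm might always converge for some other reason? 2) Which other averages could have been used?

The first question has a negative answer for a broad class of multiplicative methods. A single step that increases the distance to a solution, however slightly, can be built into a consistent system on which the method fails. This reduces the second question to a pair of explicit inequalities. Among power means, the arithmetic mean lies exactly at one end of the convergent range. The other end is the harmonic mean.

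Earlier work gives sufficient conditions. The choice of parameters in the two block methods is treated in [6]. Simultaneous power-mean updates occur in $\alpha$-divergence minimization [7], and more general multiplicative updates are studied in [8]. Their analysis uses descent of one objective function, which a block step need not decrease. Block updates based on power divergences are applied to tomography in [9]. Convergence for means between the geometric and the arithmetic follows readily from the estimates in [1]. We know of no earlier proof for block methods below the geometric mean, and of no necessity theorem of the kind given here.

Csiszár [10] singled out the KL distance by axioms on the selection of a solution; we ask only that some solution be reached. Converse Lyapunov theorems, such as [11], produce a Lyapunov function that depends on the iteration. Here the function is the same for every method.

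Our construction borrows the idea that many projections onto slowly changing sets lose almost no distance. This is familiar in Hilbert space (see [12]) and from reversible processes in thermodynamics.

Section II states the results, and Sections III–V contain the main arguments. The convergence proof and the longest counterexample are in the Appendix.

## II. Overview: The Algorithms and the Results

Let $P\ge0$ and $y>0$. The equations are partitioned into subsets $S_1,\dots,S_N$, visited cyclically, and $\sum^n$ denotes summation over $i\in S_n$. Repeated equations are allowed. The system is *consistent* if $y=Px$ for some $x\ge0$, and *admissible* if $\sum^nP_{i,j}\le1$ for all $n$ and $j$. The rescaling in [1] makes the largest of these sums equal to one in each subset. We write $Pz_i$ for $(Pz)_i$, and

$$KL(x,z)=\sum_j\big[x_j\log(x_j/z_j)+z_j-x_j\big].$$

Let $L$ be a multiple of $N$. The iterates $x^k$ approach a *limit cycle of length $L$* if each of the $L$ subsequences $\{x^{kL+t}\}_k$ has a finite limit. The cycle is *nonconstant* if these limits are not all equal.

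### A. Block Methods

A *block method* assigns to each admissible block of equations a continuous map $T$ of the positive orthant into itself, subject to two conditions.

**(M1)** If zero columns are appended to the block, the new pixels are left fixed and the action on the old pixels is unchanged.

**(M2)** There is a continuous $h:(0,\infty)\to(0,\infty)$ such that, for a block consisting of one equation with coefficients 0 and 1, the pixels with coefficient 1 are multiplied by $h(y_i/Pz_i)$.

The BI-SMART, the BI-EMML and their rescaled versions satisfy these conditions with $h(r)=r$. On other blocks, $T$ may depend in any way on the whole block and, continuously, on the whole current vector.

The method is *convergent* if its iterates converge to a solution for every admissible consistent system and every $x^0>0$. It is *Fejér monotone* if $KL(x,Tz)\le KL(x,z)$ whenever $z>0$ and $x\ge0$ solves the block.

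*Theorem 1:* Every convergent block method is Fejér monotone.

Moreover, suppose that $h(r)=r$ and that some step violates Fejér monotonicity. Then there is an admissible consistent system, with additional pixels, on which a nonempty open set of positive starting vectors is attracted to a nonconstant limit cycle. Its blocks are copies of the offending block and single equations with coefficients 0 and 1.

### B. Averaging Rules

Let $\Delta_m=\{a\in\mathbb R^m:a\ge0,\ \sum_ia_i\le1\}$, with vertices $0,e_1,\dots,e_m$. A *rule* consists, for each $m$, of a positive continuous function $\Phi(a,r)$ on $\Delta_m\times(0,\infty)^m$ with $\Phi(0,r)=1$. It defines the block method

$$z_j'=z_j\,\Phi(a^j,r),\qquad a^j=(P_{i,j})_{i\in S_n},\qquad r=(y_i/Pz_i)_{i\in S_n}.\tag{1}$$

It is an *averaging rule* if also $\Phi(e_i,r)=r_i$, so that putting all the weight on one scaling-projection returns that projection.

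*Theorem 2:* For an averaging rule the following are equivalent.

(a) The method (1) is convergent.

(b) The method (1) is Fejér monotone.

(c) For each $m$ and each $r\in(0,\infty)^m$ there is $\lambda\in\mathbb R^m$ such that

$$\exp\Big(\sum_ia_i\lambda_i\Big)\le\Phi(a,r)\le1+\sum_ia_ir_i\lambda_i\qquad\text{for all }a\in\Delta_m.\tag{2}$$

For an arbitrary rule, (a) implies (b), and (b) is equivalent to (c).

Thus a convergent rule lies between an exponential expression like that of SMART and an affine expression like that of EMML.

### C. Power Means

Define

$$\Phi_p(a,r)=\Big[1+\sum_ia_i(r_i^p-1)\Big]^{1/p}\quad(p\ne0),\qquad\Phi_0(a,r)=\prod_ir_i^{a_i}.\tag{3}$$

The BI-SMART is the case $p=0$, and the BI-EMML is the case $p=1$.

*Corollary 1:* Every rule with $\Phi_{-1}\le\Phi\le\Phi_1$ is convergent.

The two algorithms of [1] are the extreme cases of a stronger property.

*Corollary 2:* A rule satisfies Byrne's improvement inequality

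$$KL(x,z)-KL(x,z')\ge\sum\nolimits^nKL(y_i,Pz_i)\tag{4}$$

for every admissible block, every solution $x\ge0$ of it, and every $z>0$, if and only if $\Phi_0\le\Phi\le\Phi_1$.

Theorem 1 places no bound on the number of subsets in its counterexample. For power means, two are enough.

*Theorem 3:* Fix $N\ge2$. The rule $\Phi_p$ converges to a solution from every $x^0>0$, on every admissible consistent system with $N$ subsets, if and only if $-1\le p\le1$.

For $p>1$ and each even $L\ge6$ with $L>2p/(p-1)$, there is an admissible system with two subsets that has both a strictly positive solution and a nonconstant, strictly positive orbit of period $L$.

The growth of the period as $p$ approaches one is unavoidable.

*Theorem 4:* Let $p>1$ and $L\ge2$. There exist an admissible consistent system and an $x^0>0$ for which the iterates of $\Phi_p$ approach a nonconstant limit cycle of length $L$ if and only if $L>p/(p-1)$.

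For example, with two subsets and $1<p\le2$ the method can fail, but never by approaching a cycle of two distinct images, one for each subset.

## III. Fejér Monotonicity Is Necessary

We prove Theorem 1, assuming at first that $h(r)=r$. Suppose that $c\ge0$ solves a block in $J$ pixels, that $T$ is the map of this block, and that for some $z>0$

$$g=KL(c,Tz)-KL(c,z)>0.\tag{5}$$

We shall steer the image to $z$, apply $T$, and steer it back, recovering less than $g$ in distance along the way. The difference accumulates in auxiliary pixels, which are driven away from their true values.

### A. The Auxiliary Pixels

Add a pixel with index $0$ and true value $c_0=0$. Write $u=(u_0,\dots,u_J)$ for the current values and put $E(u)=KL(c,u)$. Add also a supply of *dark* pixels, each with true value $\delta=1/M$, where $M$ is a large integer. Their current values form a vector $d$. All data are computed from the true values, so the system is consistent.

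Each added equation will sum a nonempty set of the pixels $0,\dots,J$ and some number $l$ of dark pixels. Its step therefore extends continuously to $u>0$, $d\ge0$. We first work at $d=0$, recording the factors by which the dark pixels are multiplied.

If the equation has datum $y_i$ and ratio $r$, its current sum is $y_i/r$, and

$$E(u')-E(u)=-(y_i-l\delta)\log r+y_i-y_i/r.$$

Equivalently,

$$\delta\,l\log r=E(u')-E(u)+KL(y_i,y_i/r).\tag{6}$$

This is a boundary form of the Pythagorean identity for KL projections [13]. We call the last term the *loss* of the step.

### B. Steering with Small Loss

Fix an integer $\Gamma\ge1+\max_jc_j$, and let $u_j^\circ=c_j+\Gamma$. We use two operations.

A *reset* of pixel $j$ is the equation containing that pixel and $\Gamma M$ dark pixels. At $d=0$ it sets $u_j=u_j^\circ$, whatever the previous value.

A *nudge* of pixel $j\ge1$ is used when $u_0=\Gamma$. It consists of the equation containing pixels $j$ and $0$ and $l$ dark pixels, followed by a reset of pixel $0$. The residual of the first equation is

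$$\epsilon=c_j+l\delta-u_j-\Gamma .$$

Since $\Gamma\ge c_j+1$, we can choose $l\ge0$ so that $\delta\le|\epsilon|<2\delta$, with either sign. The nudge changes $u_j$ by $\epsilon u_j/(u_j+\Gamma)$. The following reset has residual less than $2\delta$ in size.

Fix a compact interval in $(0,\infty)$ whose interior contains all $z_j$, $(Tz)_j$ and $u_j^\circ$. Within it, a nudge moves $u_j$ by at least a constant times $\delta$ and by less than $2\delta$. Its loss is $O(\delta^2)$. Hence $O(1/\delta)$ nudges bring $u_j$ within $2\delta$ of any target in the interval, with total loss $O(\delta)$.

Starting at $(u^\circ,0)$, form the following list of blocks, called a *round*.

1. Nudge pixels $1,\dots,J$ to a vector $\tilde z$ within $2\delta$ of $z$ in each entry.
2. Apply $T$.
3. Nudge these pixels back to within $2\delta$ of $u^\circ$.
4. Reset all of the pixels $0,\dots,J$.

The equations are chosen along this one trajectory and are then fixed. By (M1), step 2 does not affect the added pixels.

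Let $D$ be the largest number of dark pixels used in an equation, and supply exactly $D$ of them. Let $\mu_1,\dots,\mu_D$ be their total factors over the round. The round ends at $u^\circ$. Summing (6) and using the continuity of $T$, we get

$$\delta\sum_{k=1}^D\log\mu_k=-\big[KL(c,T\tilde z)-KL(c,\tilde z)\big]+O(\delta)=-g+o(1).$$

Fix $\delta$ so small that $\theta=\prod_k\mu_k<1$.

The full system consists of $D$ rounds, with the dark pixels relabeled cyclically from one round to the next. In a complete pass from $(u^\circ,0)$, every dark pixel has total factor $\theta$.

### C. The Cycle Attracts

A complete pass has the form

$$F(u,d)=\big(U(u,d),\ (\nu_k(u,d)\,d_k)_{k=1}^D\big),$$

with $U$ and $\nu_k$ continuous on $u>0$, $d\ge0$. We have $\nu_k(u^\circ,0)=\theta$. The final resets give $U(u,0)=u^\circ$ for every $u$. Also $T\tilde z\ne\tilde z$, by (5), when $\delta$ is small.

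Choose $\theta<\theta'<1$. By continuity there are a compact box $B$ of positive vectors centered at $u^\circ$, and numbers $\eta,\sigma>0$, such that on $W=B\times[0,\eta]^D$:

(i) every $\nu_k$ is less than $\theta'$;

(ii) the first application of $T$ in the pass moves the image by more than $\sigma$.

Decreasing $\eta$ and using uniform continuity, we also obtain:

(iii) $U(W)$ lies in the interior of $B$.

Thus $F(W)\subset W$. By (ii), no orbit starting in $W$ converges. By (i), $d\to0$, and so the values of $u$ at the ends of passes tend to $u^\circ$. Every positive starting vector in $W$ is therefore attracted to the nonconstant cycle through $(u^\circ,0)$.

### D. General $h$

Suppose that a convergent method satisfies (5). On the one-pixel equation $x=1$ its step is $f(s)=s\,h(1/s)$, so all orbits of $f$ tend to $1$.

Sedaghat [14] proved that a globally attracting fixed point of a continuous map of the real line is Lyapunov stable. Applied in the variable $\log s$, together with a finite covering argument, this shows that the iterates $f^K$ tend to $1$ uniformly on compact subsets of $(0,\infty)$.

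Now $K$ consecutive uses of an equation with coefficients 0 and 1 and initial ratio $r$ multiply its pixels by $rf^K(1/r)$. This tends to $r$ locally uniformly. Take the system constructed above and replace each added equation by $K$ consecutive copies. Since $W$ is compact, (i)–(iii) persist for large $K$. The method then fails to converge, a contradiction. This proves Theorem 1. ∎

## IV. The Fejér Monotone Rules

A rule satisfies (M1) and (M2), so (a) implies (b) in Theorem 2. We show here that (b) and (c) are equivalent. That (c) implies (a) for averaging rules is proved in Appendix A.

Let $x$ solve the block, put $\Phi^j=\Phi(a^j,r)$, and write $ra$ for the entrywise product. Then

$$KL(x,z)-KL(x,z')=\sum_jx_j\log\Phi^j+\sum_jz_j(1-\Phi^j),\tag{7}$$

while the definition of $r$ says that

$$\sum_jx_ja^j=\sum_jz_j\,ra^j.\tag{8}$$

### A. The Two Bounds Give Monotonicity

By (8), for any $\lambda$ the right side of (7) equals

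$$\sum_jx_j\big[\log\Phi^j-\langle a^j,\lambda\rangle\big]+\sum_jz_j\big[1+\langle ra^j,\lambda\rangle-\Phi^j\big].\tag{9}$$

Under (2), each bracket is nonnegative. So (c) implies (b).

### B. Monotonicity Gives the Two Bounds

Fix $r$. Let $C\subset\mathbb R^m\times\mathbb R$ consist of the finite nonnegative combinations of the vectors

$$\big(a,\ \log\Phi(a,r)\big)\quad\text{and}\quad\big(-ra,\ 1-\Phi(a,r)\big),\qquad a\in\Delta_m.\tag{10}$$

We claim that $(0,s)\in C$ implies $s\ge0$. Such an element supplies columns $a^j$ and coefficients $x_j,z_j\ge0$ satisfying (8), with $s$ equal to the right side of (7). We may include $e_1,\dots,e_m$ among the columns.

Add $\epsilon>0$ to every $z_j$, and add $\epsilon r_i\sum_ja_i^j$ to the entry of $x$ belonging to the column $e_i$. This preserves (8). It gives an admissible block with positive data, solution $x$, positive current vector $z$ and ratios $r$. Apply (b) and let $\epsilon\to0$ to obtain the claim.

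The projection of $C$ onto $\mathbb R^m$ contains all $e_i$ and $-r_ie_i$, so it is the whole space. Hence $q(w)=\inf\{s:(w,s)\in C\}$ is never $+\infty$. Adding elements of $C$ above $w$ and $-w$ and using the claim shows that it is never $-\infty$. Thus $q$ is a finite sublinear function, and it dominates a linear function $\langle w,\lambda\rangle$. On the vectors (10), this domination is exactly (2). ∎

### C. The Corollaries

For Corollary 1, take $\lambda_i=1-1/r_i$. The upper bound in (2) is then $\Phi_1$. Since $e^s\le1/(1-s)$ for $s<1$, the lower bound is at most $\Phi_{-1}$. A rule between $\Phi_{-1}$ and $\Phi_1$ is an averaging rule, so Theorem 2 applies.

For Corollary 2, the right side of (4) equals $\sum_jz_j\sum_ia_i^jKL(r_i,1)$. Repeat the two arguments above with $1-\Phi$ replaced by $1-\Phi-\sum_ia_iKL(r_i,1)$. They show that (4) always holds if and only if, for each $r$, some $\lambda$ satisfies

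$$e^{\langle a,\lambda\rangle}\le\Phi(a,r)\le1+\sum_ia_i\big[r_i\lambda_i-KL(r_i,1)\big]\qquad(a\in\Delta_m).$$

At $a=e_i$ this requires $e^{\lambda_i}\le r_i+r_i(\lambda_i-\log r_i)$. Strict convexity of the exponential forces $\lambda_i=\log r_i$. The two bounds are then $\Phi_0$ and $\Phi_1$. ∎

## V. Limit Cycles of the Power Means

Power means increase with their order, so Corollary 1 gives convergence for $|p|\le1$. For the rest of Theorem 3 it suffices to treat $N=2$, since further subsets can be single equations on new pixels. We treat $p<-1$ here and $p>1$ in Appendix B.

### A. Orders Below $-1$

Fix $0<s<1$ and take

$$P=\begin{pmatrix}1&\alpha\\1&\alpha s\end{pmatrix},\qquad y=\begin{pmatrix}\alpha\\\alpha s\end{pmatrix},$$

with one equation in each subset. The unique solution is $(0,1)$. When the second pixel is zero, the first alternates between $\alpha$ and $\alpha s$, and the ratios are $s$ and $1/s$. The factor $\mu$ of the second pixel over a pass satisfies

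$$\begin{aligned}\mu^p&=[1+\alpha s(s^p-1)]\,[1+\alpha(s^{-p}-1)]\\&=1+\alpha(s^{1+p}-1)(1-s^{-p})+O(\alpha^2).\end{aligned}$$

For $p<-1$ and small $\alpha>0$ this exceeds one, so $\mu<1$. The map for a pass is smooth near the cycle, and its Jacobian there is triangular with diagonal entries $0$ and $\mu$. The cycle therefore attracts all nearby positive vectors. For example, $p=-2$, $s=1/2$ and $\alpha=1/3$ give $\mu=\sqrt{8/9}$.

### B. There Are No Short Cycles

We turn to Theorem 4.

*Lemma 1:* If $M_1,\dots,M_L>0$, $\prod_tM_t\le1$ and $0<q\le1/(L-1)$, then $\sum_t(M_t^q-M_t^{-1})\le0$.

*Proof:* The sum increases in each $M_t$, so we may assume that the product is one. Then $\sum_tM_t^q$ is convex in $q$ with zero derivative at $q=0$, so it suffices to take $q=1/(L-1)$. In that case $M_t^q$ is the geometric mean of the numbers $1/M_s$, $s\ne t$. Bound it by their arithmetic mean and sum over $t$. ∎

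Let $p>1$ and $L\le p/(p-1)$, that is, $p-1\le1/(L-1)$. Suppose that the iterates approach a cycle $z^1,\dots,z^L$.

Along each of the $L$ subsequences, the ratios and the pixel factors have limits $r_i^t$ and $M_j^t$ in $(0,\infty]$. Since the iterates are positive and bounded, $\prod_tM_j^t\le1$ for every $j$. Thus all the limiting factors are finite. So are the limiting ratios, because no row of $P$ is zero. We have $z_j^{t+1}=z_j^tM_j^t$, with $t$ taken modulo $L$.

The function $f(s)=s^{1-1/p}-s^{-1/p}$ is concave, and $f(1)=0$. Let $x$ be a solution and let $S_n$ be the subset used at time $t$. By (3) and Jensen's inequality,

$$\begin{aligned}\sum_jz_j^t\big[(M_j^t)^p-1\big]&=\sum\nolimits^ny_i\,f\big((r_i^t)^p\big)\\&=\sum_jx_j\sum\nolimits^nP_{i,j}\,f\big((r_i^t)^p\big)\\&\le\sum_jx_j\big[(M_j^t)^{p-1}-(M_j^t)^{-1}\big].\end{aligned}$$

By Lemma 1, the sum over $t$ is nonpositive. Periodicity gives $\sum_{t,j}z_j^t(M_j^t-1)=0$. Therefore

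$$\sum_{t,j}z_j^t\big[(M_j^t)^p-1-p(M_j^t-1)\big]\le0.$$

Each bracket is nonnegative and vanishes only at $M_j^t=1$. Hence $M_j^t=1$ whenever $z_j^t>0$, and the cycle is constant.

### C. All Longer Cycles Occur

Let $L>p/(p-1)$. Take $L$ subsets, the $n$th being the equation $c_nx_1+x_2=1$, where $c_1=\epsilon s$ and $c_2=\dots=c_L=\epsilon$, with $0<\epsilon,s<1$. The solution is $(0,1)$.

When $x_2=0$, the variable $w=x_1^p$ obeys

$$w'=(1-c_n)w+c_n^{1-p}.$$

These affine contractions have an attracting periodic orbit. It is nonconstant because their fixed points $c_n^{-p}$ are not all equal. As $\epsilon\to0$, at every point of this orbit

$$\epsilon^pw\to\omega=\frac{s^{1-p}+L-1}{s+L-1}.$$

The factor of the second pixel over a pass is the product of the $L$ ratios $1/(c_nx_1)$, which tends to $1/(s\omega^{L/p})$. Since $L(p-1)>p$, this is less than one for small $s$. Fix such an $s$, and then a small $\epsilon$. The Jacobian of a pass is triangular with both diagonal entries in $(0,1)$, so the cycle attracts nearby positive vectors. This completes the proof of Theorem 4. ∎

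## VI. Conclusions

For continuous block methods satisfying (M1) and (M2), convergence on all admissible consistent systems forces Fejér monotonicity in the KL distance. A claim that such a method always converges can therefore be refuted by examining one step. For averaging rules the condition is also sufficient, and it reduces to (2).

The BI-SMART and BI-EMML are the smallest and largest rules obeying the improvement inequality (4). The convergent power means form the larger range from the harmonic to the arithmetic. Our counterexamples are worst-case constructions, and they do not rule out convergence of other methods for a particular scanning geometry.

## Appendix

### A. Convergence of Averaging Rules Satisfying (2)

Fix a solution $x$ and let $Z=\{z\ge0:KL(x,z)\le KL(x,x^0)\}$. This set is compact. On it, $z_j$ is bounded away from zero whenever $x_j>0$, so every $Pz_i$ is bounded away from zero. The steps (1) are continuous on $Z$, formula (9) holds there, and the iterates remain in $Z$.

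*Lemma A1:* If a step from $z\in Z$ leaves $KL(x,\cdot)$ unchanged, then $z$ solves the block and $z'=z$.

*Proof:* Take $\lambda$ as in (2), and set

$$\psi(a)=1+\langle ra,\lambda\rangle-e^{\langle a,\lambda\rangle}.$$

This function is concave and nonnegative on $\Delta_m$, with $\psi(0)=0$. Hence $\psi(a)\ge\sum_ia_i\psi(e_i)$.

For each $i\in S_n$ choose $j$ with $P_{i,j}x_j>0$. Then $z_j>0$, so both brackets with index $j$ in (9) vanish. Thus $\psi(a^j)=0$, and so $\psi(e_i)=0$. Since $\Phi(e_i,r)=r_i$, we get $e^{\lambda_i}=r_i=1+r_i\lambda_i$. This forces $r_i=1$ and $\lambda_i=0$. Now (2) gives $\Phi(\cdot,r)\equiv1$. ∎

The rest follows the argument in [1]. Let $z$ be a cluster point of $\{x^{kN}\}$. Its successive images during one pass are also cluster points of $\{x^k\}$. Since $KL(x,x^k)$ converges, all of them have the same distance from $x$. By Lemma A1, they equal $z$, and $z$ solves every block. The sequence $KL(z,x^k)$ is therefore nonincreasing, and a subsequence tends to zero. Hence $x^k\to z$. This completes the proof of Theorem 2. ∎

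### B. Two Subsets Suffice for Every $p>1$

Fix an even $L\ge6$ with $\kappa=2/L<1-1/p$. Fix $\gamma>0$ with $13p\gamma<\min(1,p-1)$. All limits below are taken as $R\to\infty$.

Times are taken modulo $L$. The subsets are $S_0$ and $S_1$, and the step at time $t$ uses the subset with the parity of $t$. The value of a pixel at time $t$ is its value before that step.

We first prescribe the ratios, then construct pixels that are periodic under those ratios, and finally arrange that these pixels produce the prescribed ratios.

*1) The Rows:* For each $s$ modulo $L$ there is a *pulse row* $s$, with datum $1$, in the subset with the parity of $s$. Its ratio is to be $R$ at time $s$, and $1$ at the other times it is used. Each subset also has a *sink row*, with constant ratio $R^{-\kappa}$, and a *drain row*, with constant ratio $R^{-2}$. Their data are chosen later. Matrix entries not specified below are zero.

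*2) Carriers and Feeders:* Pulse row $s$ has a *carrier* pixel, with entry $1$ in that row and entry $1$ in the sink row of the other subset. Its factor over a period is $R\cdot R^{-\kappa L/2}=1$. Give it the value $R^{-2}$ at time $s$. Its value $C(t)$ at time $s+t$ then lies in $[R^{-2},R^{-1}]$.

Each subset $S_n$ has a *feeder* pixel, with entry

$$b=\frac{R^{\kappa p}-1}{R^p-1}=o(1/R)$$

in every pulse row of $S_n$, and entry $1$ in the sink row of the other subset. Its factors alternate between $R^\kappa$ and $R^{-\kappa}$. Give it the value $L$ before each use of $S_n$.

*3) Timers:* Put $\rho(0)=1$ and $\rho(t)=0$ for $t\ne0$. For each even $\tau$, define $v=v^\tau$ at even times by

$$v(t)+\rho(t)=\begin{cases}0,&t=\tau,\\-\gamma,&t=0\ne\tau,\\-3\gamma,&\text{otherwise.}\end{cases}\tag{A1}$$

Let $H(t)=v(t+2)-v(t)$ for even $t$. The largest of these differences is $H(0)$ and the smallest is $H(-2)$. The others are at most $3\gamma$ in size. Write $H(0)=m+w$ and $H(-2)=m-w$. Since $2\ne-2$ modulo $L$, (A1) gives

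$$|m|\le\tfrac32\gamma,\qquad1-3\gamma\le w=\tfrac12[v(2)+v(-2)]-v(0)\le1-\tfrac12\gamma .$$

Extend $v$ to odd times by $v(t+1)=v(t)+\max(H(t)-m,0)$ for even $t$. Put $g(t)=v(t+1)-v(t)$ for all $t$. The even increments lie in $[0,w]$ and the odd ones in $[m-w,m]$. With $\beta_0=0$ and $\beta_1=w-m\in(0,2)$, we therefore have

$$-\beta_n\le g(t)<1-\beta_n\qquad\text{for }t\text{ of parity }n.\tag{A2}$$

Also

$$g(0)=w,\qquad g(t)\le5\gamma\ \ (t\ne0),\qquad v(t)\le5\gamma\ \ (\text{all }t).\tag{A3}$$

Define a column with entry $a_t$ in pulse row $t$, and entry $c_n$ in the drain row of $S_n$, where

$$a_t=\frac{R^{pg(t)}-R^{-p\beta_n}}{R^p-1}\quad(t\text{ of parity }n),\qquad c_n=\frac{1-R^{-p\beta_n}}{1-R^{-2p}}.$$

By (A2), $0\le a_t=o(R^{-p\beta_n})$, while $1-c_n\sim R^{-p\beta_n}$. The column is thus admissible for large $R$. Under the prescribed ratios, the $p$th power of its factor at time $t$ is

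$$1+a_t(R^p-1)+c_n(R^{-2p}-1)=R^{pg(t)}.$$

Any positive multiple of $R^{v(t)}$ is therefore a periodic trajectory for this column.

We include all $L$ shifts of each of these $L/2$ columns. The *timer* $(\tau,k)$ has entry $a^\tau_{s-k}$ in pulse row $s$, and entry $c^\tau_{n-k}$ in the drain row of $S_n$, the latter subscript taken modulo 2. Its value at time $t$ is

$$\xi_\tau R^{v^\tau(t-k)}/a_0^\tau,$$

where the numbers $\xi_\tau$ are still to be chosen.

*4) Producing the Ratios:* For even $t$, the sum in pulse row $s$ at time $s+t$ must be $R^{-\rho(t)}$. This condition does not depend on $s$. It reads

$$\sum_\tau V_{t,\tau}\,\xi_\tau=1-R^{\rho(t)}\big[bL+C(t)\big],\tag{A4}$$

where

$$V_{t,\tau}=R^{\rho(t)}\sum_{l\bmod L}\frac{a_l^\tau}{a_0^\tau}R^{v^\tau(l+t)}.$$

The right side of (A4) tends to $1$. By (A3), $1/a_0^\tau=O(R^{3p\gamma})$, and $a_l^\tau=O(R^{5p\gamma-p})$ for $l\ne0$. Hence

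$$V_{t,\tau}=R^{v^\tau(t)+\rho(t)}+O(R^{1-p+13p\gamma}).$$

By (A1) and the choice of $\gamma$, the matrix $V$ tends to the identity. For large $R$, (A4) has a positive solution, with $\xi_\tau\to1$.

The construction is invariant under a time shift that exchanges the subsets. So the sum in a sink row is the same at every use, and likewise for a drain row. Define their data to be $R^{-\kappa}$ and $R^{-2}$ times these respective sums. Then

$$y_{\rm sink}\to L,\qquad0<y_{\rm drain}=O(R^{-2+8p\gamma})\to0.$$

All the prescribed ratios now hold exactly. We have a strictly positive, nonconstant orbit of period $L$.

*5) Consistency:* We seek a solution with a common value $X_1$ on the carriers, $X_2$ on the feeders and $X_3$ on the timers. The drain, pulse and sink equations become

$$\frac L2\sum_\tau c_1^\tau\,X_3=y_{\rm drain},$$

$$X_1+bX_2+X_3\sum_{\tau,l}a_l^\tau=1,$$

$$\frac L2X_1+X_2=y_{\rm sink}.$$

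Since $c_1^\tau\to1$, the first gives $X_3>0$ and $X_3\to0$. The other two then have a solution with $X_1\to1$ and $X_2\to L/2$. For large $R$ the system has a strictly positive solution, which completes the proof of Theorem 3. ∎

Each subset in this example has a column with sum one, so the system is already rescaled in the sense of [1].
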